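\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Infinite order universal portfolios:\\ iterating Cover's construction tracks the Kelly portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turinici's high order universal portfolios $UP^\ell$ are obtained by repeatedly adding Cover's portfolio to the market as a new asset. We determine what this iteration achieves. On every market of $K$ assets it converges to a strategy $UP^\infty$, whose worst-case regret against constant rebalanced portfolios over $T$ periods is asymptotic to $\frac{K-1}{2}\ln^2T$. Although the construction involves no restart, no forgetting and no parameter, $UP^\infty$ attains the growth rate of the time-varying Kelly portfolio whenever returns are bounded and that portfolio has bounded variation and weights bounded away from zero. No stationarity or independence is assumed. The regret of $UP^\ell$ against the Kelly portfolio is then $O(T/\ell+T^{2/3}\ln^{1/3}T)$. In every non-degenerate market with one change of regime it is at least of order $T/\ell+T^{2/3}$, and each additional order multiplies the wealth by at least $\exp(cT/\ell^2)$ until the gains saturate near $\ell=T^{1/3}$.
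\end{abstract}

\section{Motivation and literature review}\label{sec:intro}

On any market with $K$ assets and $T$ periods, Cover's universal portfolio (UP) comes within a factor $(T+1)^{K-1}$ of the best constant rebalanced portfolio (BCRP) chosen in hindsight \cite{cover,coverord}. Since it is an average of constant rebalanced portfolios (CRP), it never beats the BCRP. When the market changes regime it therefore falls exponentially behind the Kelly, or log-optimal, investor, who knows the current law of the returns \cite{algoetcover}.

The known remedies build time dependence into the design. Singer \cite{singer} averages over switching strategies, and Hazan and Seshadhri \cite{hs} aggregate restarted copies of an algorithm. Recently Zhang, Wang, Zhao and Jamieson \cite{zwzj} combined the UP with a fixed-share update and obtained near-optimal dynamic regret bounds. Other works enlarge the class over which the average is taken, to functions of the past in stationary ergodic markets \cite{algoet}, to functions of the market weights \cite{csw}, or to bilinear strategies \cite{garivaltis}.

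Turinici \cite{turinici} proposed an operation that uses no such ingredient: list the UP as an additional asset, compute the UP of the enlarged market, and repeat. This gives the high order universal portfolios (HOUP) $UP^1,UP^2,\dots$ That paper proves that $UP^2$ differs from $UP^1$ and depends on the order of the trading days, and it compares the Sharpe ratios of these two portfolios in a perturbative regime. In its experiments the wealth increases with $\ell$ and then seems to level off. It asks which features of the prices the HOUP exploit and when they outperform the UP. To our knowledge no guarantee uniform in $\ell$, and no separation of growth rates, was known. We answer three questions.

\begin{itemize}
\item \emph{Does the iteration converge, and is the limit still universal?} Cover's bound on the regret of $UP^\ell$ is $(K+\ell-2)\ln(T+1)$, which is useless as $\ell\to\infty$. We show that the limit $UP^\infty$ always exists and that its worst-case regret is $(1+o(1))\frac{K-1}{2}\ln^2T$ (Theorem~\ref{thm:static}).

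\item \emph{What do the higher orders learn?} They learn the current Kelly portfolio. If returns are bounded, and the Kelly weights have bounded variation and stay away from zero, then the growth rate of $UP^\ell$ is within $O(1/\ell)$ of the optimum over all long-only non-anticipating strategies, and $UP^\infty$ attains this optimum. This is our main result (Corollary~\ref{cor:kelly}). It follows from an inequality valid on every price path (Theorem~\ref{thm:track}).

\item \emph{How much is each order worth?} After a change of regime, the regret of $UP^\ell$ against the Kelly investor is of order $T/\ell+T^{2/3}$ for all $\ell\le\infty$, up to a factor $\ln^{1/3}T$ in the second term. Every fixed order is exponentially better than the preceding one (Theorem~\ref{thm:sharp}).
\end{itemize}

These are statements about what the iteration of a static rule produces. Algorithms designed for tracking have smaller regret, namely $O(K\ln(KT))$ per switch \cite{zwzj}.

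Two of our tools are classical. One is the volume argument for Cover's bound due to Blum and Kalai \cite{blumkalai}. The other is the Frank--Wolfe recursion \cite{fw}, used for mixture likelihoods by Li and Barron \cite{libarron} and for chains of online learners in the online boosting of Beygelzimer, Hazan, Kale and Luo \cite{bhkl}. The latter is the work closest in technique to ours. Its Frank--Wolfe analysis competes with a fixed convex combination of base predictors, which here would only be another CRP. We reach time-varying portfolios by taking the Frank--Wolfe step in a different direction for each horizon and then averaging over horizons.

Section~\ref{sec:notations} constructs $UP^\infty$. Section~\ref{sec:theory} compares the HOUP with constant and then with time-varying portfolios. Section~\ref{sec:sharp} proves the matching lower bounds. Section~\ref{sec:toy} shows that a condition on the Kelly weights is necessary, and Section~\ref{sec:conclusion} concludes.

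\section{The infinite order portfolio: definition and notations}\label{sec:notations}

A market $\Mcal$ with $K\ge2$ assets is a sequence of price relatives $f_t=(f^1_t,\dots,f^K_t)\in(0,\infty)^K$, $t\ge1$. We write $\Scal_n$ for the unit simplex of $\R^n$, $\E_w$ for the average over its uniform law, and $|\cdot|$ for the $\ell^1$ norm. If $\theta_t\in\Scal_K$ is the allocation held \emph{during} period $t$, the wealth is
\[
\Vcal(\theta)_t=\prod_{s=1}^t\ip{\theta_s}{f_s}.
\]
A CRP is a constant sequence, and $\Vcal^\star_T=\max_{b\in\Scal_K}\Vcal(b)_T$ is the value of the BCRP.

We number the original and the synthetic assets together, and describe asset $j$ by its allocation $v^j_t\in\Scal_K$ in the original ones.

\begin{definition}[HOUP, \cite{turinici}]
For $k\le K$ let $v^k_t$ be the $k$-th vertex of $\Scal_K$. Given $v^1,\dots,v^n$ with $n\ge K$, put $v^w_t=\sum_{j\le n}w_jv^j_t$ for $w\in\Scal_n$, and define for $t\ge0$
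\begin{equation}\label{eq:def}
\E^n_t[\varphi]=\frac{\E_w[\varphi(w)\Vcal(v^w)_t]}{\E_w[\Vcal(v^w)_t]},\qquad
p^n_j(t)=\E^n_t[w_j],\qquad
v^{n+1}_{t+1}=\sum_{j\le n}p^n_j(t)\,v^j_{t+1}.
\end{equation}
The universal portfolio of order $\ell$ has allocation $u^\ell=v^{K+\ell}$ and value $UP^\ell_t=\Vcal(u^\ell)_t$.
\end{definition}

By telescoping, $\Vcal(v^{n+1})_t=\E_w\Vcal(v^w)_t$. Thus $UP^\ell$ is Cover's portfolio for the market $\Mcal^\ell$ formed by the first $K+\ell-1$ assets, and
\begin{equation}\label{eq:semigroup}
UP^{m+\ell}(\Mcal)=UP^{\ell}(\Mcal^{m+1}).
\end{equation}
We will often split $w\in\Scal_n$ into its original and synthetic parts:
\begin{equation}\label{eq:split}
w=(\sigma b,z),\qquad \sigma=w_1+\dots+w_K,\quad b\in\Scal_K,\quad z=(w_{K+1},\dots,w_n).
\end{equation}
Here $\sigma$ is a function of $z$. Under the uniform law, $b$ is uniform on $\Scal_K$ and independent of $z$.

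\begin{proposition}\label{prop:limit}
On every market the limit $u^\infty_t=\lim_{\ell\to\infty}u^\ell_t$ exists and depends only on $f_1,\dots,f_{t-1}$. Moreover $|u^\ell_t-u^\infty_t|\le 4t/\ell$.
\end{proposition}

We call $UP^\infty_t=\Vcal(u^\infty)_t$ the \emph{infinite order universal portfolio}. The proof uses an integration by parts formula, which will also give the lower bounds of Section~\ref{sec:sharp}.

\begin{lemma}\label{lem:ibp}
Fix $n\ge K$ and $t\ge0$. For $j\le n$ let
\[
G_j(w)=\sum_{s\le t}\left(\frac{\ip{v^j_s}{f_s}}{\ip{v^w_s}{f_s}}-1\right).
\]
Then $\E^n_t[w_j(n-G_j(w))]=1$. In particular $p^n_j(t)\ge1/(n+t)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ibp}]
For a monomial $w^\alpha$ of degree $t$, the Dirichlet moment formula gives $(n+t)\E_w[w_jw^\alpha]=(1+\alpha_j)\E_w[w^\alpha]$. Hence $(n+t)\E_w[w_jF]=\E_w[F+w_j\partial_jF]$ for every homogeneous polynomial $F$ of degree $t$. Take $F(w)=\Vcal(v^w)_t$, for which $\partial_jF=(G_j+t)F$. The last assertion follows from $G_j\ge-t$.
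\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:limit}]
Consider the allocations for period $t+1$ and let $\bar v^n=\frac1n\sum_{j\le n}v^j$. By Lemma~\ref{lem:ibp}, $v^{n+1}=\frac{n}{n+t}\bar v^n+\frac{t}{n+t}\xi$ for some $\xi\in\Scal_K$. Therefore
\[
|v^{n+1}-\bar v^n|\le\frac{2t}{n},\qquad
|\bar v^{n+1}-\bar v^n|=\frac{|v^{n+1}-\bar v^n|}{n+1}\le\frac{2t}{n(n+1)}.
\]
So $\bar v^n$ converges, and its limit is within $2t/n$ of $\bar v^n$ and within $4t/n$ of $v^{n+1}$. Take $n=K+\ell-1\ge\ell$. The limit is non-anticipating because every $u^\ell$ is.
\end{proof}

\section{Theoretical questions}\label{sec:theory}

\subsection{HOUP versus the BCRP}

Put $h(T)=\frac12\ln^2(2T)+\ln(2T)+2$.

\begin{theorem}\label{thm:static}
For every market, every $T\ge1$ and every $1\le\ell\le\infty$,
\begin{equation}\label{eq:static}
\ln\frac{\Vcal^\star_T}{UP^\ell_T}\le(K-1)h(T).
\end{equation}
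The leading term is exact: for fixed $K$ and $T\to\infty$,
\begin{equation}\label{eq:staticsharp}
\sup_{\Mcal}\ \ln\frac{\Vcal^\star_T}{UP^\infty_T}=\frac{K-1}{2}\ln^2T+O(\ln T\ln\ln T).
\end{equation}
\end{theorem}

\begin{remark}
The market $\Mcal^{m+1}$ has $K+m$ assets, one of which is $UP^m$. Applying \eqref{eq:static} to it and using \eqref{eq:semigroup}, we get
\begin{equation}\label{eq:mono}
\ln UP^\ell_s\ge\ln UP^m_s-(K+m-1)h(T)\qquad(s\le T,\ m\le\ell\le\infty).
\end{equation}
So the improvement with the order expected in \cite{turinici} holds up to a subexponential factor, uniformly in the larger order. It does not hold literally, as \eqref{eq:staticsharp} and Cover's bound show.
\end{remark}

\begin{proof}
We prove \eqref{eq:static} here. The lower bound in \eqref{eq:staticsharp} is proved in Appendix~\ref{app:static}. For $j>K$ let $r_j=\ln(\Vcal^\star_T/\Vcal(v^j)_T)$, and let $\bar r_n=\frac1n\sum_{K<j\le n}r_j$, so that $\bar r_K=0$. With the notation \eqref{eq:split}, concavity of the logarithm gives
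\[
\frac{\Vcal(v^w)_T}{\Vcal^\star_T}\ge\left(\frac{\Vcal(b)_T}{\Vcal^\star_T}\right)^{\sigma}\exp\Big(-\sum_{j>K}w_jr_j\Big).
\]
Let $b^\star$ be a BCRP and let $Y$ be the largest $y$ such that $b\ge yb^\star$ coordinatewise. Then $\Vcal(b)_T\ge Y^T\Vcal^\star_T$. The event $\{Y\ge y\}$ is the set $yb^\star+(1-y)\Scal_K$ and has probability $(1-y)^{K-1}$. Hence, for $q\ge0$,
\[
\E Y^q=\prod_{i=1}^{K-1}\frac{i}{q+i}\ge(1+q)^{-(K-1)}.
\]
We average over $b$ with $q=\sigma T$, and then over $z$ using Jensen's inequality. Since $\E_ww_j=1/n$ and $\E_w\sigma=K/n$, this gives
\begin{equation}\label{eq:recstatic}
r_{n+1}\le\bar r_n+(K-1)\E_w\ln(1+\sigma T)\le\bar r_n+(K-1)\ln(1+KT/n).
\end{equation}
For $n=K$ this is Cover's bound $(K-1)\ln(T+1)$. Since $\bar r_{n+1}-\bar r_n=(r_{n+1}-\bar r_n)/(n+1)$,
\[
\frac{\bar r_n}{K-1}\le\sum_{i\ge K}\frac{\ln(1+KT/i)}{i+1}
\le\int_K^\infty\ln\Big(1+\frac{2KT}{x}\Big)\frac{dx}{x}
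=\int_0^{2T}\frac{\ln(1+y)}{y}\,dy\le2+\tfrac12\ln^2(2T).
\]
The last step uses $\ln(1+y)\le y$ on $[0,1]$ and $\ln(1+y)\le\ln y+1/y$ on $[1,2T]$. Substituting in \eqref{eq:recstatic} proves \eqref{eq:static} for finite $\ell$. Proposition~\ref{prop:limit} gives the case $\ell=\infty$.
\end{proof}

\subsection{HOUP versus time-varying portfolios}

Let $\theta=(\theta_t)$ be any sequence in $\Scal_K$, possibly chosen in hindsight. We measure its variation by
\[
A_1=1,\qquad A_{t+1}=A_t\,\max_{k\le K}\frac{\theta_{t+1,k}}{\theta_{t,k}},
\]
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The sequence $A_t$ is non-decreasing. If all weights $\theta_{t,k}$ are at least $\gamma>0$, then
\begin{equation}\label{eq:A}
A_T\le\exp\Big(\frac1\gamma\sum_{t<T}|\theta_{t+1}-\theta_t|\Big).
\end{equation}
We also introduce the regret against $\theta$, the largest lead held over $\theta$, and the realized variance of the market:
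\[
R^\ell_t=\ln\frac{\Vcal(\theta)_t}{UP^\ell_t},\qquad
D^\ell_T=\max_{0\le t\le T}(-R^\ell_t),\qquad
Q_T=\sum_{t\le T}\left(\frac{\max_kf^k_t}{\min_kf^k_t}-1\right)^2 .
\]

\begin{theorem}\label{thm:track}
Consider any market and any sequence $\theta$ with $A_T<\infty$. For an integer $m\ge1$ let
\[
\varepsilon_m=\frac{2Q_T}{m+1}+\sqrt{2Q_T(K+m)\ln(T+1)}+2(K+m)h(T).
\]
Then for all $m\le\ell\le\infty$,
\begin{equation}\label{eq:track1}
\bar R^\ell:=\sum_{t\le T}\frac1{A_t}\ln\frac{\ip{\theta_t}{f_t}}{\ip{u^\ell_t}{f_t}}\le\varepsilon_m,
\end{equation}
and
\begin{equation}\label{eq:track2}
R^\ell_T\le A_T\,\varepsilon_m+(A_T-1)D^\ell_T .
\end{equation}
\end{theorem}

Thus a portfolio of high order can finish far behind a slowly varying strategy only if it was far ahead of it at some earlier time. The Kelly strategy is one over which nobody gets far ahead. Suppose that $(f_t)$ is adapted to a filtration $(\Fcal_t)$. A predictable sequence $\theta$ in $\Scal_K$ is a \emph{Kelly strategy} if
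\begin{equation}\label{eq:kelly}
\E\big[f^k_t/\ip{\theta_t}{f_t}\,\big|\,\Fcal_{t-1}\big]\le1\qquad\text{for all $k$ and $t$}.
\end{equation}
These are the optimality conditions for the conditional expected log-return \cite{algoetcover}. We call the market \emph{$\kappa$-bounded} if $\max_kf^k_t\le\kappa\min_kf^k_t$ for all $t$.

\begin{corollary}\label{cor:kelly}
Let $\theta$ be a Kelly strategy in a $\kappa$-bounded random market. There is a constant $C=C(K,\kappa)$ such that for each $1\le\ell\le\infty$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R^\ell_T\le A_T\left[C\Big(\frac T\ell+T^{2/3}\ln^{1/3}T\Big)+\ln\frac1\delta\right]\qquad\text{for all }T\ge2 .
\]
If almost surely $A_T=O(T^\alpha)$ for some $\alpha<1/3$, then
\[
\lim_{T\to\infty}\frac1T\ln\frac{UP^\infty_T}{\Vcal(\theta)_T}=0\qquad\text{almost surely}.
\]
\end{corollary}

\begin{remark}
The filtration may contain information that the prices do not reveal, such as a hidden regime. By \eqref{eq:A}, the last statement covers Kelly weights that stay away from zero and whose total variation, by drift or by jumps, is bounded or grows like a small multiple of $\ln T$.
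\end{remark}

The key to the proof is that one additional order is at least as good as one Frank--Wolfe step for the weighted regret $\bar R$.

\begin{lemma}\label{lem:fw}
Suppose $A_T<\infty$. Let $\nu_s=1/A_s-1/A_{s+1}$ for $s<T$, and $\nu_T=1/A_T$. Then $\nu$ is a probability vector and $\bar R^\ell=\sum_{s\le T}\nu_sR^\ell_s$. Moreover, with $u^0$ the uniform CRP, for all integers $\ell\ge0$ and all $\eta\in[0,1]$,
\begin{equation}\label{eq:fw}
\bar R^{\ell+1}\le(1-\eta)\bar R^\ell+\frac{\eta^2}{2}Q_T+(K+\ell-1)\ln(T+1).
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:fw}]
By the definition of $A_s$, the vectors $\theta_s/A_s-\theta_{s+1}/A_{s+1}$ (for $s<T$) and $\theta_T/A_T$ (for $s=T$) have non-negative coordinates, with sum $\nu_s$. Write them as $\nu_sb_s$ with $b_s\in\Scal_K$. Telescoping gives
\begin{equation}\label{eq:tails}
\sum_{s=t}^T\nu_s=\frac1{A_t},\qquad\sum_{s=t}^T\nu_sb_s=\frac{\theta_t}{A_t}.
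\end{equation}
The first identity proves the first two assertions.

For each $s$, the sequence $((1-\eta)u^\ell_t+\eta b_s)_{t\ge1}$ is a CRP of the market $\Mcal^{\ell+1}$, which has $K+\ell$ assets. The second derivative in $\eta$ of its log-wealth at time $s$ is
\[
-\sum_{t\le s}\frac{\ip{b_s-u^\ell_t}{f_t}^2}{\ip{(1-\eta)u^\ell_t+\eta b_s}{f_t}^2}\ge-Q_T .
\]
Cover's bound at horizon $s$ and Taylor's formula therefore give
\[
R^{\ell+1}_s\le R^\ell_s-\eta\sum_{t\le s}\left(\frac{\ip{b_s}{f_t}}{\ip{u^\ell_t}{f_t}}-1\right)+\frac{\eta^2}{2}Q_T+(K+\ell-1)\ln(T+1).
\]
Multiply by $\nu_s$ and sum over $s$. By \eqref{eq:tails} and $x-1\ge\ln x$,
\[
\sum_{s\le T}\nu_s\sum_{t\le s}\left(\frac{\ip{b_s}{f_t}}{\ip{u^\ell_t}{f_t}}-1\right)
=\sum_{t\le T}\frac1{A_t}\left(\frac{\ip{\theta_t}{f_t}}{\ip{u^\ell_t}{f_t}}-1\right)\ge\bar R^\ell ,
\]
which proves \eqref{eq:fw}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:track}]
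Write $Q=Q_T$ and $\rho=(K+m)\ln(T+1)$. We first show that
\begin{equation}\label{eq:fwsolved}
\bar R^m\le\frac{2Q}{m+1}+\sqrt{2Q\rho}+\rho .
\end{equation}
If $2\rho\ge Q$, take $\eta=1$ in \eqref{eq:fw}. Otherwise put $\eta_0=\sqrt{2\rho/Q}<1$ and $y_j=\bar R^j/Q$. Then
\[
y_{j+1}\le(1-\eta)y_j+\tfrac12(\eta^2+\eta_0^2)\qquad(0\le j<m,\ 0\le\eta\le1).
\]
The choice $\eta=1$ shows that $y_j\le1$ for $1\le j\le m$. We claim that $y_j\le\eta_0+\frac2{j+1}$, which is therefore true for $j=1$. If it holds for some $j<m$, choose $\eta=\min(1,\eta_0+\frac2{j+1})$ and let $x=\eta-\eta_0\in[0,\frac2{j+1}]$. Since $y_j\le\eta$,
\[
y_{j+1}\le\eta-\tfrac12(\eta^2-\eta_0^2)\le\eta_0+x-\frac{x^2}{2}\le\eta_0+\frac{2j}{(j+1)^2}\le\eta_0+\frac2{j+2}.
\]
This proves the claim, and hence \eqref{eq:fwsolved}.

Averaging \eqref{eq:mono} against $\nu$ gives $\bar R^\ell\le\bar R^m+(K+m-1)h(T)$ for $m\le\ell\le\infty$. As $\rho\le(K+m)h(T)$, we obtain \eqref{eq:track1}. Finally,
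\[
\frac{R^\ell_T}{A_T}=\bar R^\ell-\sum_{s<T}\nu_sR^\ell_s\le\varepsilon_m+\Big(1-\frac1{A_T}\Big)D^\ell_T,
\]
which is \eqref{eq:track2}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:kelly}]
In a $\kappa$-bounded market $Q_T\le\kappa^2T$. The choice $m=\min(\ell,\lceil(T/\ln T)^{1/3}\rceil)$ gives
\begin{equation}\label{eq:eps}
\varepsilon_m\le C\big(T/\ell+T^{2/3}\ln^{1/3}T\big).
\end{equation}
By \eqref{eq:kelly}, $\exp(-R^\ell_t)$ is a positive supermartingale starting from $1$. Ville's maximal inequality shows that $\sup_TD^\ell_T\le\ln(1/\delta)$ with probability at least $1-\delta$. The first assertion now follows from \eqref{eq:track2}. Also $D=\sup_TD^\infty_T$ is almost surely finite, and $-D\le R^\infty_T\le A_T(CT^{2/3}\ln^{1/3}T+D)$. This gives the second assertion.
\end{proof}

\begin{remark}[other online strategies]
Section 2.1 of \cite{turinici} asks whether it is useful to iterate strategies other than the UP. The proof of \eqref{eq:fwsolved} uses nothing about the UP except its regret bound. So \eqref{eq:fwsolved} holds for the $m$-th iterate of any long-only strategy whose regret against CRPs is at most $\rho$ at all horizons up to $T$, on each of the $m$ successive markets. For the exponentiated gradient strategy on $\kappa$-bounded markets one can take $\rho=O(\sqrt{T\ln(K+m)})$ \cite{helmbold}. When $A_T$ is bounded, its $m$-th iterate therefore also comes within $O(1/m)$ of the Kelly growth rate.
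\end{remark}

\section{Sharp rates after a change of regime}\label{sec:sharp}

Multiplying $f_t$ by a positive scalar changes neither allocations nor regrets, so a $\kappa$-bounded market can be normalized to have $f_t\in[1,\kappa]^K$. Let $P$ and $P'$ be laws on $[1,\kappa]^K$, with log-optimal portfolios $a$ and $a'$. Let $T=2N$ and let $f_1,\dots,f_T$ be independent, with law $P$ for $t\le N$ and law $P'$ for $t>N$. The Kelly strategy $\theta$ holds $a$ and then $a'$. With $H=\{d\in\R^K:\sum_kd_k=0\}$, we call this market \emph{non-degenerate} if:
\begin{itemize}
\item[(i)] all coordinates of $a$ are positive;
\item[(ii)] $\E_P[\ip df^2]>0$ for every non-zero $d\in H$;
\item[(iii)] $a$ is not log-optimal for $P'$.
\end{itemize}
In this section $c$ and $C$ denote positive constants that depend only on $K,\kappa,P,P'$ and may change from line to line.

\begin{theorem}\label{thm:sharp}
In a non-degenerate two-regime market the following statements hold simultaneously, with probability tending to one as $T\to\infty$. For all $1\le\ell\le\infty$,
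\begin{equation}\label{eq:sharp}
c\Big(\frac T\ell+T^{2/3}\Big)\le\ln\frac{\Vcal(\theta)_T}{UP^\ell_T}\le C\Big(\frac T\ell+T^{2/3}\ln^{1/3}T\Big).
\end{equation}
For all $1\le\ell\le c(T/\ln T)^{1/3}$,
\begin{equation}\label{eq:strict}
UP^{\ell+1}_T\ge\exp(cT/\ell^2)\,UP^\ell_T .
\end{equation}
\end{theorem}

\begin{remark}
By Cover's bound and \eqref{eq:strict}, $UP^2$ already beats the BCRP exponentially. By \eqref{eq:sharp}, no fixed finite order reaches the Kelly growth rate, while the infinite order does.
\end{remark}

We need three lemmas. The first contains all the probability estimates. The second explains the saturation: the low orders remain in the market, always receive some weight, and hold the high orders back. The third bounds the speed at which a HOUP can leave the old Kelly portfolio. For $x\in\Scal_K$ put
\[
\Delta_t(x)=\E\ln\frac{\ip{\theta_t}{f_t}}{\ip{x}{f_t}}\ge0 .
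\]

\begin{lemma}\label{lem:event}
There is an event $\Omega_N$, with probability tending to one, on which for all $d\in H$ and all $1\le\ell\le\infty$:
\begin{align}
&\Big|\sum_{s\le N}\frac{\ip d{f_s}}{\ip a{f_s}}\Big|\le N^{3/5}|d|,\qquad
\sum_{s\le N}\ip d{f_s}^2\ge cN|d|^2,\label{eq:ev1}\\
&|R^\ell_N|\le C\ln^2N,\qquad\sum_{s\le N}|u^\ell_s-a|\le N^{3/5},\label{eq:ev2}\\
&R^\ell_T\ge\sum_{t\le T}\Delta_t(u^\ell_t)-N^{3/5}.\label{eq:ev3}
\end{align}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:event}]
By (i) the optimality conditions for $a$ are equalities: $\E_P[f^k/\ip af]=1$ for all $k$. Hoeffding's inequality gives the first part of \eqref{eq:ev1}. The law of large numbers for the matrix of second moments, together with (ii), gives the second part.

Fix $\ell$ and let $X_s=\ip{u^\ell_s}{f_s}/\ip a{f_s}$ for $s\le N$. Given the past, $X_s$ has mean $1$ and lies in $[1/\kappa,\kappa]$. So by (ii),
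\[
\E[\sqrt{X_s}\mid\Fcal_{s-1}]=1-\tfrac12\E[(\sqrt{X_s}-1)^2\mid\Fcal_{s-1}]\le\exp(-c|u^\ell_s-a|^2).
\]
Hence $\exp(-R^\ell_N)$ and $\exp(-\frac12R^\ell_N+c\sum_{s\le N}|u^\ell_s-a|^2)$ both have mean at most $1$. By Markov's inequality, with probability at least $1-2/N$ we have for all $\ell\le N^3$
\[
R^\ell_N\ge-4\ln N,\qquad c\sum_{s\le N}|u^\ell_s-a|^2\le\tfrac12R^\ell_N+4\ln N .
\]
Theorem~\ref{thm:static} gives $R^\ell_N\le(K-1)h(N)$. By the Cauchy--Schwarz inequality, $\sum_{s\le N}|u^\ell_s-a|\le C\sqrt N\ln N$.

Next, $R^\ell_t-\sum_{s\le t}\Delta_s(u^\ell_s)$ is a martingale with increments bounded by $2\ln\kappa$. By Azuma's inequality, its value at time $T$ exceeds $-\frac12N^{3/5}$ for all $\ell\le N^3$, with probability at least $1-N^3\exp(-cN^{1/5})$.

Finally, for $N^3<\ell\le\infty$ and $t\le T$, Proposition~\ref{prop:limit} gives $|u^\ell_t-u^{N^3}_t|\le8T/N^3$. So each quantity in \eqref{eq:ev2} and \eqref{eq:ev3} differs by $O(1/N)$ from its value at order $N^3$.
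\end{proof}

\begin{lemma}\label{lem:barrier}
Let $\beta>0$ and $B\ge1$. Suppose that the non-negative numbers $(x_j)_{j>K}$ satisfy, for every $n\ge K$,
\[
x_{n+1}\le\frac{\beta B}{n+B}+\sum_{K<j\le n}p^n_jx_j,\qquad\text{where }\ p^n_j\ge\frac1{n+B},\quad\sum_{K<j\le n}p^n_j\le1 .
\]
Then $x_{K+\ell}\le\beta\min(\ell,4\sqrt B)$ for all $\ell\ge1$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:barrier}]
The first term on the right is at most $\beta$, so $x_{K+\ell}\le\ell\beta$ by induction. Let $J=\lceil\sqrt B\rceil\le2\sqrt B$. The first $J$ terms of the sequence are at most $J\beta$. If $n\ge K+J$ and $x_j\le2J\beta$ for all $K<j\le n$, then
\[
x_{n+1}\le\frac{\beta B}{n+B}+2J\beta-J\beta\sum_{j=K+1}^{K+J}p^n_j\le2J\beta+\frac{\beta(B-J^2)}{n+B}\le2J\beta .
\]
By induction all terms are at most $2J\beta\le4\beta\sqrt B$.
\end{proof}

\begin{lemma}\label{lem:speed}
On $\Omega_N$, for every integer $\tau\in[N^{3/5},N]$ and every $1\le\ell\le\infty$,
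\[
\max_{N<t\le N+\tau}|u^\ell_t-a|\le C\,\frac\tau N\,\min(\ell,\sqrt\tau).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:speed}]
Fix $N\le t<N+\tau$ and $n\ge K$. In this proof $\E$ stands for $\E^n_t$ and $p^n_j$ for $p^n_j(t)$. With the notation \eqref{eq:split},
\begin{equation}\label{eq:decomp}
v^w_s=a+d+y_s,\qquad d=\sigma(b-a),\qquad y_s=\sum_{K<j\le n}w_j(v^j_s-a).
\end{equation}
The vectors $y_s$ depend on $w$ only through $z$, and $a+y_s\in\Scal_K$. By \eqref{eq:ev2}, $\sum_{s\le N}|y_s|\le\tau$.

\emph{Step A: the displacement $d$ is small.} Given $z$, the vector $d$ has density proportional to $e^{\phi(d)}$ on the convex set $\sigma(\Scal_K-a)\subset H$, where $\phi(d)=\sum_{s\le t}\ln\ip{a+d+y_s}{f_s}$. On this set,
\[
\ip{\nabla\phi(d)}{d}=\sum_{s\le t}\frac{\ip d{f_s}}{\ip{a+y_s}{f_s}}-\sum_{s\le t}\frac{\ip d{f_s}^2}{\ip{a+y_s}{f_s}\ip{a+d+y_s}{f_s}}\le C\tau|d|-cN|d|^2 .
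\]
Indeed, all the inner products in the denominators lie in $[1,\kappa]$. In the first sum, dropping the terms with $s>N$ and then deleting $y_s$ costs at most $C\tau|d|$. Both sums are then controlled by \eqref{eq:ev1}.

Since the convex set contains $0$, the vector field $e^{\phi(d)}d$ has non-negative outward flux through its boundary. The divergence theorem gives $K-1+\E[\ip{\nabla\phi(d)}d\mid z]\ge0$. So $\mu=\E[\,|d|\mid z]$ satisfies $cN\mu^2\le K-1+C\tau\mu$. As $\tau\ge\sqrt N$, it follows that
\begin{equation}\label{eq:dsmall}
\E[\,|d|\mid z]\le C\tau/N .
\end{equation}

\emph{Step B: the weights.} Consider the function $G_j(w)$ of Lemma~\ref{lem:ibp}. Its terms with $s>N$ contribute at most $C\tau$ in absolute value. In the other terms, replacing $v^w_s$ by $a$ costs at most $C(N|d|+\tau)$. What remains is $\sum_{s\le N}\ip{v^j_s-a}{f_s}/\ip a{f_s}$, which is $O(\tau)$ by \eqref{eq:ev1} if $j\le K$ and by \eqref{eq:ev2} if $j>K$. Together with \eqref{eq:dsmall} this gives, for some constant $C_1\ge1$,
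\[
\E\big[\max_{j\le n}|G_j|\ \big|\ z\big]\le B:=C_1\tau .
\]
For $j>K$ the weight $w_j$ is a function of $z$, so Lemma~\ref{lem:ibp} yields
\begin{equation}\label{eq:plower}
p^n_j\ge\frac1{n+B}\qquad(K<j\le n).
\end{equation}
Summing the identity of Lemma~\ref{lem:ibp} over $j\le K$ yields in the same way $K\ge(n-B)\E\sigma$. For $n\ge2B$ we deduce that $\E|d|\le2\E\sigma\le6K/(n+B)$. For $n<2B$ we use \eqref{eq:dsmall} and $B/(n+B)\ge1/3$. Since $\tau B/N\ge1$, in both cases
\begin{equation}\label{eq:push}
\E|d|\le\frac{\beta B}{n+B},\qquad\text{with }\beta=C\tau/N .
\end{equation}

\emph{Step C: the recursion over orders.} Let $x_j=|v^j_{t+1}-a|$ for $j>K$. By \eqref{eq:def} and \eqref{eq:decomp}, $x_{n+1}\le\E|d|+\sum_{K<j\le n}p^n_jx_j$. The constants above do not depend on $n$, so \eqref{eq:plower} and \eqref{eq:push} allow us to apply Lemma~\ref{lem:barrier}. This proves the bound for finite $\ell$, and the case $\ell=\infty$ follows by passing to the limit.
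\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
We work on $\Omega_N$, with $N$ large. Let $A=\max_ka'_k/a_k$, which is finite by (i). The measure $\nu$ of Lemma~\ref{lem:fw} has mass $1-1/A$ at $N$ and mass $1/A$ at $T$. By \eqref{eq:ev2},
\begin{equation}\label{eq:barR}
R^\ell_T=A\bar R^\ell+O(\ln^2T)\qquad\text{uniformly in }\ell .
\end{equation}
The upper bound in \eqref{eq:sharp} follows from \eqref{eq:track1} and \eqref{eq:eps}.

By (iii) and continuity, there is a constant $\delta>0$ such that $\Delta_t(x)\ge\delta$ whenever $t>N$ and $|x-a|\le\delta$. For a constant $\gamma\in(0,1)$ let $\tau=\lfloor\gamma\max(N/\ell,N^{2/3})\rfloor$. Then $N^{3/5}\le\tau\le N$ and $\frac\tau N\min(\ell,\sqrt\tau)\le\gamma$. If $\gamma$ is small enough, Lemma~\ref{lem:speed} gives $|u^\ell_t-a|\le\delta$ for $N<t\le N+\tau$. All the $\Delta_t$ are non-negative, so \eqref{eq:ev3} yields $R^\ell_T\ge\delta\tau-N^{3/5}$. This proves the lower bound in \eqref{eq:sharp}.

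That lower bound and \eqref{eq:barR} imply $\bar R^\ell\ge c_1T/\ell$ for all $\ell$, with a constant $c_1\in(0,1]$. Apply \eqref{eq:fw} with $\eta=c_1/(\kappa^2\ell)$ and $Q_T\le\kappa^2T$, and use \eqref{eq:barR} again:
\[
\ln\frac{UP^{\ell+1}_T}{UP^\ell_T}=R^\ell_T-R^{\ell+1}_T\ge A\left(\frac{c_1^2T}{2\kappa^2\ell^2}-(K+\ell-1)\ln(T+1)\right)-C\ln^2T .
\]
If $\ell\le c(T/\ln T)^{1/3}$ with $c$ small enough, the negative terms together are at most half of the positive one. This proves \eqref{eq:strict}.
\end{proof}

\section{Toy example and discussion}\label{sec:toy}

Take the familiar market made of cash and of a stock that either doubles or halves. If the stock doubles with probability $q\in(1/3,2/3)$, its Kelly weight is $3q-1$. After normalization, Theorem~\ref{thm:sharp} applies to any change from such a $q$ to a different probability. For $q<1/3$ the stock is strictly unfavorable and condition (i) fails. The conclusion can then fail too.

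\begin{proposition}\label{prop:boundary}
Let $K=2$, $f_t=(1,1/2)$ for $t\le4N$, and $f_t=(1,2)$ for $4N<t\le T=5N$. The Kelly strategy earns $2^N$, whereas $UP^\ell_T\le\exp(13\sqrt N)$ for all $1\le\ell\le\infty$.
\end{proposition}

\begin{remark}
So some condition on the Kelly weights is needed in Corollary~\ref{cor:kelly}. The example also shows that the coefficient of $D^\ell_T$ in \eqref{eq:track2} has the right order. Fix $A\ge10$ and let $\theta$ hold $(1-1/A,1/A)$ up to time $4N$, and the stock afterwards. Then $A_T=A$ and $D^\ell_T\le4N/A$, while $R^\ell_T\ge N\ln2-4N/A-13\sqrt N$.
\end{remark}

\begin{proof}
Fix $4N\le t<5N$ and $n\ge2$. Under $\E^n_t$ and given $z$, the weight $w_2\in[0,\sigma]$ has a density whose logarithmic derivative is
\[
\sum_{s\le t}\frac{f^2_s-f^1_s}{\ip{v^w_s}{f_s}}\le-2N+N=-N .
\]
It is therefore stochastically smaller than an exponential variable of rate $N$, and $p^n_2(t)\le1/N$. Since $G_2\le N$, Lemma~\ref{lem:ibp} also gives $p^n_2(t)\le1/(n-N)$ for $n>N$. Together these bounds imply $p^n_2(t)\le7/(n+5N)$.

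Let $x_j$ be the weight of the stock in $v^j_{t+1}$. Then $x_{n+1}=p^n_2(t)+\sum_{2<j\le n}p^n_j(t)x_j$, and $p^n_j(t)\ge1/(n+5N)$ by Lemma~\ref{lem:ibp}. Lemma~\ref{lem:barrier} with $B=5N$ and $\beta=7/B$ gives $x_j\le28/\sqrt{5N}\le13/\sqrt N$ for all $j>2$. No long-only strategy gains anything before time $4N$, so $UP^\ell_T\le(1+13/\sqrt N)^N\le\exp(13\sqrt N)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The high order universal portfolios converge to a parameter-free strategy $UP^\infty$. Compared with Cover's portfolio, it pays one additional factor $\ln T$ in worst-case regret. In exchange it attains the growth rate of a moving Kelly portfolio, which no fixed finite order does after a change of regime. The order controls the speed of adaptation: a change of regime costs about $T/\ell$ in log-wealth, until this cost reaches a floor of about $T^{2/3}$.

Two questions remain open. The two sides of \eqref{eq:sharp} differ by a factor $\ln^{1/3}T$ in the saturated range. Also, since $A_T$ can grow exponentially with the number of regimes, Corollary~\ref{cor:kelly} covers only logarithmically many changes of fixed size. We do not know whether $UP^\infty$ can follow polynomially many when the Kelly weights stay away from zero.

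\appendix

\section{Proof of the lower bound in Theorem~\ref{thm:static}}\label{app:static}

Here $C$ depends only on $K$, and $T$ is large. Let $f_t=(1,\frac12,\dots,\frac12)$ for all $t$, so that $\Vcal^\star_t=1$. Put $x^j_t=1-\ip{v^j_t}{f_t}\in[0,\frac12]$, $x^w_t=\sum_jw_jx^j_t$ and $X_j=\sum_{t\le T}x^j_t$. We keep the notations $r_j$ and $\bar r_n$ from the proof of \eqref{eq:static}. Both are non-negative in this market.

Each $x^j_t$ is non-increasing in $t$. This is clear for $j\le K$. If it holds for all $j\le n$, then
\[
x^{n+1}_{t+1}=\E^n_t[x^w_{t+1}]\le\E^n_t[x^w_t]=\frac{\E^n_{t-1}[x^w_t(1-x^w_t)]}{\E^n_{t-1}[1-x^w_t]}\le\E^n_{t-1}[x^w_t]=x^{n+1}_t .
\]
For $j>K$, monotonicity and \eqref{eq:static} give $t\,x^j_t\le-\ln\Vcal(v^j)_t\le(K-1)h(t)$. Hence $\sum_t(x^j_t)^2\le C$. Since $x\le-\ln(1-x)\le x+x^2$ on $[0,\frac12]$,
\begin{equation}\label{eq:Xj}
r_j-C\le X_j\le r_j\le(K-1)h(T)\qquad(j>K).
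\end{equation}

Let $w$ be uniform on $\Scal_n$ and let $\Gamma$ be an independent Gamma variable with shape $n$ and mean $n$. The variables $\Gamma w_j$ are then independent standard exponentials. By Jensen's inequality in $\Gamma$,
\[
e^{-r_{n+1}}\le\E\exp\Big(-\sum_{j\le n}w_jX_j\Big)\le\E\exp\Big(-\frac\Gamma n\sum_{j\le n}w_jX_j\Big)=\prod_{j\le n}\Big(1+\frac{X_j}n\Big)^{-1}.
\]
We have $X_1=0$ and $X_2=\dots=X_K=T/2$. For $j>K$ we use $\ln(1+y)\ge y-y^2/2$ and \eqref{eq:Xj}. For $n\ge n_0:=\max(K,\lceil h(T)^2\rceil)$ this gives
\[
r_{n+1}\ge\bar r_n+(K-1)\ln\Big(1+\frac T{2n}\Big)-C .
\]
Summing the increments $\bar r_{n+1}-\bar r_n=(r_{n+1}-\bar r_n)/(n+1)$ over $n_0\le n<T^2$, we obtain
\[
r_{T^2+1}\ge\bar r_{T^2}-C\ge(K-1)\int_{n_0+1}^{T/2}\ln\frac T{2x}\,\frac{dx}x-C\ln T
=\frac{K-1}2\ln^2\frac T{2n_0+2}-C\ln T .
\]
By Proposition~\ref{prop:limit}, the allocations $v^{T^2+1}_t$ and $u^\infty_t$ differ by $O(1/T)$ for $t\le T$, so their regrets differ by $O(1)$. Since $n_0=O(\ln^4T)$, the lower bound in \eqref{eq:staticsharp} follows. \qed

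\end{document}
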